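\documentclass[11pt,a4paper]{amsart}

\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[english]{babel}
\usepackage[centering]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\lip}{lip}

\begin{document}

\title[Differentiable storage functions]{Differentiable storage functions for strict dissipativity of semilinear problems on Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize strict dissipativity for optimal control of semilinear evolution equations on separable Hilbert spaces without state constraints. The semigroup is arbitrary and the stage cost may be nonconvex and of indefinite sign. We assume Lipschitz and growth conditions on the data and a uniform bound on trajectories with bounded initial value, duration and cost. We prove that one integral estimate along trajectories is equivalent to the existence of a continuous storage function which is continuously Fr\'echet differentiable away from the optimal equilibrium. A storage function of class $C^1$ on the whole space exists if and only if, in addition, one exists near the equilibrium. For nonnegative costs, nonlinear detectability is equivalent to the existence of a coercive $C^1$ storage function with a positive definite dissipation rate. The main tool is a smoothing theorem for dissipation inequalities that contain an unbounded generator. A semilinear heat equation serves as an example.

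\smallskip
\noindent \textbf{Keywords.} optimal control, dissipativity, infinite-dimensional system, storage function, detectability, smooth approximation, Hamilton--Jacobi inequality
\end{abstract}

\section{Introduction}

A control system is dissipative in the sense of Willems \cite{Wil72} if some function of its state, the storage function, grows no faster than a given supply rate. In optimal control the supply rate is the excess of the stage cost over its value at an equilibrium, and strict dissipativity asks for a positive margin away from this equilibrium. This is the standard hypothesis in the stability theory of economic model predictive control \cite{AAR12,Gru13}, and it is closely tied to the turnpike property \cite{GM16,FKJB17,TZ18}.

The property has two formulations. The integral one is an inequality along trajectories and needs no regularity of the storage function. It is the form that converse results deliver, usually through the available storage. The differential one is a pointwise inequality for a $C^1$ function. It is the form that defines a rotated stage cost and that can be checked without solving the state equation. Gr\"une, Muff and Schaller \cite{GMS21} state both for evolution equations on Hilbert spaces, take the differential one as the definition, and ask about its role in infinite dimensions and about the necessity of detectability. Their results, and the stronger ones of Gr\"une, Philipp and Schaller \cite{GPS22}, carry parts of the finite-dimensional theory \cite{GG18,GG21} over to linear dynamics and quadratic storage functions. For nonlinear problems there is no such ansatz. The basic question is then which behavior of the trajectories corresponds to the existence of a differentiable storage function.

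In finite dimensions, storage functions, Lyapunov functions and subsolutions of Hamilton--Jacobi equations are smoothed by convolution and partitions of unity \cite{LSW96,RS00,FS04}. This leads to Lyapunov characterizations of nonlinear detectability \cite{KSW01}, which is related to strict dissipativity in \cite{HG19}. Smooth approximation is also well developed on Hilbert spaces \cite{LL86,HJ14}, but it does not apply directly. The dissipation inequality contains the term $D\lambda(x)Ax$, and for unbounded $A$ an arbitrarily small $C^1$ perturbation of $\lambda$ can destroy it. The converse Lyapunov theorem for semilinear systems in \cite{MW18} yields Lipschitz functions. Quadratic ones are studied for linear systems in \cite{MS23}; see also \cite{BM26}. Chen, Mironchenko and Wirth \cite{CMW26a,CMW26b} characterize output-to-state stability by Lyapunov functions in implication form. They point out in \cite{CMW26b} that the Euclidean smoothing techniques are missing, and they name the link to strict dissipativity as a next step.

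This paper answers the question for semilinear systems on separable Hilbert spaces, with arbitrary control constraints and without state constraints. The nonlinearity and the cost satisfy the Lipschitz and growth conditions of Assumption~\ref{as:1}. We need no compactness, convexity, stability or controllability, and the semigroup is arbitrary. There are three results.
\begin{itemize}
\item Every locally Lipschitz solution of a dissipation inequality can be approximated by $C^1$ functions which satisfy the differential inequality up to any prescribed positive continuous error (Theorem~\ref{thm:smooth}). They can be taken of class $C^\infty$ if the semigroup is similar to a quasi-contraction semigroup.
\item Suppose also that trajectories with bounded initial value, duration and cost are uniformly bounded. Then the estimate \eqref{eq:T} along trajectories is necessary and sufficient for a continuous storage function which is $C^1$ away from the equilibrium. Strict pre-dissipativity in the sense of \cite{GMS21} holds if and only if it holds near the equilibrium and \eqref{eq:T} is satisfied (Theorem~\ref{thm:main}).
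\item For nonnegative costs, detectability is equivalent to the existence of a coercive $C^1$ storage function with a positive definite dissipation rate (Theorem~\ref{thm:det}).
\end{itemize}

Section 2 fixes the setting. The three results are proved in Sections 3, 4 and 5. Section 6 contains an example and Section 7 closes the paper.

\section{Problem setting}

Let $(X,\langle\cdot,\cdot\rangle)$ be a real separable Hilbert space with norm $\|\cdot\|$, identified with its dual. We write $\B(w,r)$ for open balls and $\B_r=\B(0,r)$. Let $A$ generate a strongly continuous semigroup $(\T(t))_{t\ge0}$ on $X$, let $\U$ be a nonempty set, and let $f:X\times\U\to X$ and $\ell:X\times\U\to\R$. We study the optimal control problem
\begin{align}\label{OCP}
\begin{split}
\min_{u}\int_0^T&\ell(x(t),u(t))\,dt\\
\dot x(t)&=Ax(t)+f(x(t),u(t)),\qquad u(t)\in\U,\qquad x(0)=x_0 .
\end{split}
\end{align}
A \emph{trajectory} on $[0,t]$, $t\ge0$, consists of a right-continuous step function $u$ and a corresponding mild solution $x\in C([0,t];X)$. Estimates along trajectories will thus be required for step controls only. Under integrals we abbreviate $\ell(x(s),u(s))$ by $\ell$ and $\alpha(\|x(s)\|)$ by $\alpha$.

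We fix an equilibrium $(x_e,u_e)\in D(A)\times\U$, i.e., $Ax_e+f(x_e,u_e)=0$. After a translation and the subtraction of a constant from $\ell$, neither of which affects the assumptions below, we have
\[
x_e=0,\qquad f(0,u_e)=0,\qquad \ell(0,u_e)=0 .
\]

\begin{assumption}\label{as:1}
For all $R>0$ and $N\ge0$ there are $C_R,C_{R,N}\ge0$ such that for $\|x\|,\|y\|\le R$ and $u\in\U$,
\begin{align}
\|f(x,u)-f(y,u)\|+|\ell(x,u)-\ell(y,u)|&\le C_R\,(1+|\ell(x,u)|)\,\|x-y\|,\label{eq:A1}\\
\ell(x,u)&\ge N\|f(x,u)\|-C_{R,N}.\label{eq:A2}
\end{align}
\end{assumption}

This assumption is in force throughout. The next one is used only where stated.

\begin{assumption}\label{as:2}
For each $R>0$ there is $R'>0$ such that every trajectory on $[0,t]$ with $t\le R$, $\|x(0)\|\le R$ and $\int_0^t\ell\le R$ satisfies $\|x(s)\|\le R'$ on $[0,t]$.
\end{assumption}

\begin{remark}\label{rem:classes}
Both assumptions hold in each of the following cases.
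\begin{itemize}
\item On bounded sets, $f$ and $\ell$ are bounded and Lipschitz in $x$, uniformly in $u$, and the states reachable from a bounded set in bounded time form a bounded set.
\item $\U$ is a subset of a Hilbert space, $f(x,u)=F(x)+Bu$ and $\ell(x,u)=\ell_1(x)+\langle u,Su\rangle+\langle v,u\rangle$. Here $B$ is bounded, $S$ is bounded, self-adjoint and elliptic, $F$ is globally Lipschitz, and $\ell_1$ is Lipschitz on bounded sets with $\ell_1(x)\ge-c(1+\|x\|)$.
\end{itemize}
The second case contains the generalized linear-quadratic problems of \cite{GMS21}.
\end{remark}

As usual, $\K$ consists of the continuous strictly increasing functions on $[0,\infty)$ that vanish at $0$, and $\K_\infty$ of the unbounded ones among them. Each $\alpha\in\K$ has the Lipschitz minorant $r\mapsto\min_{0\le s\le r}(\alpha(s)+r-s)$ in $\K$, which is unbounded if $\alpha$ is. It also has the majorant $r\mapsto\int_1^2\alpha(rs)\,ds$ in $\K$, which is $C^1$ on $(0,\infty)$ and bounded if $\alpha$ is.

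\begin{definition}[Strict (pre-)dissipativity, cf.\ \cite{GMS21}]\label{def:diss}
Problem \eqref{OCP} is \emph{strictly pre-dissipative} on $\mathcal X\subset D(A)$ if there are $\alpha\in\K$ and $\lambda\in C^1(X,\R)$, bounded on bounded sets, with
\begin{equation}\label{eq:diff}
D\lambda(x)(Ax+f(x,u))\le\ell(x,u)-\alpha(\|x\|)
\end{equation}
for all $x\in\mathcal X$ and $u\in\U$. It is \emph{strictly dissipative} on $\mathcal X$ if $\lambda$ can moreover be chosen bounded from below. It is \emph{locally strictly pre-dissipative} if, for some $r>0$, $\alpha\in\K$ and $\lambda\in C^1(\B_r)$, inequality \eqref{eq:diff} holds for all $x\in D(A)\cap\B_r$ and $u\in\U$.
\end{definition}

The integral counterpart of \eqref{eq:diff} is
\begin{equation}\label{eq:int}
\lambda(x(t))-\lambda(x(0))\le\int_0^t(\ell-\alpha)\,ds .
\end{equation}
If $\lambda$ is $C^1$ on an open set $O$ and \eqref{eq:diff} holds on $O\cap D(A)$, then \eqref{eq:int} holds for every trajectory in $O$. Indeed, for a constant control and an initial value in $D(A)$ the mild solution is a strong solution \cite[Theorem 6.1.6]{Paz83}. The general case follows by continuous dependence and concatenation.

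For a locally Lipschitz function $\lambda$ we denote by $\lip\lambda(x)$ the infimum of its Lipschitz constants on neighborhoods of $x$, and we set
\[
\dot\lambda(x;v)=\limsup_{s\downarrow0}\frac{\lambda(\T(s)x+sv)-\lambda(x)}{s},\qquad v\in X .
\]
This is the upper right Dini derivative of $\lambda$ along any mild solution of $\dot x=Ax+v(s)$ which starts at $x$ and has $v(s)\to v$ as $s\downarrow0$. It equals $D\lambda(x)(Ax+v)$ if $\lambda$ is $C^1$ and $x\in D(A)$. Finally, let
\[
H(x,p)=\sup_{u\in\U}\{\langle p,f(x,u)\rangle-\ell(x,u)\},\qquad
\mathcal H[\lambda](x)=D\lambda(x)Ax+H(x,D\lambda(x)),
\]
where the second expression is defined for $x\in D(A)$.

\begin{lemma}\label{lem:H}
For $R,L>0$ there is $\U_0\subset\U$ such that $f$ and $\ell$ are bounded and uniformly Lipschitz in $x$ on $\B_R\times\U_0$, and such that for $x\in\B_R$ and $\|p\|\le L$ the supremum defining $H(x,p)$ may be taken over $\U_0$. In particular, $H$ is finite, convex in $p$ and Lipschitz on bounded sets.
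\end{lemma}

\begin{proof}
For such $x$ and $p$ the control $u_e$ gives a value of at least $-c$, with $c=c(R,L)$. By \eqref{eq:A2} we have $\langle p,f\rangle-\ell\le\frac12(C_{R,2L}-\ell)$. Hence only controls with $-C_{R,0}\le\ell(x,u)\le 2c+C_{R,2L}$ matter. By \eqref{eq:A1} they belong to $\U_0=\{u:|\ell(0,u)|\le c'\}$ for some $c'=c'(R,L)$. The bounds on $\B_R\times\U_0$ follow from \eqref{eq:A1} and \eqref{eq:A2}.
\end{proof}

We call a trajectory on $[0,t]$ \emph{$R$-bounded} if $t\le R$, $\sup_s\|x(s)\|\le R$ and $\int_0^t\ell\le R$.

\begin{lemma}\label{lem:traj}
For $R>0$ there are $\delta,c>0$ and a nondecreasing function $m_R$ with $m_R(s)\to0$ as $s\to0$ such that every $R$-bounded trajectory has the following properties.
\begin{enumerate}
\item[(a)] If $\|y_0-x(0)\|\le\delta$, then the solution $y$ with $y(0)=y_0$ and the same control exists on $[0,t]$, and
\[
\sup_s\|y(s)-x(s)\|+\int_0^t|\ell(y,u)-\ell(x,u)|\,ds\le c\,\|y_0-x(0)\|.
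\]
\item[(b)] $\|x(s)-\T(s)x(0)\|\le m_R(s)$ on $[0,t]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\ell\ge-C_{R,0}$ along the trajectory, $\int_0^t|\ell|\le R_1:=R+2RC_{R,0}$. Part (a) follows from \eqref{eq:A1} with radius $R+1$ and Gronwall's lemma. By \eqref{eq:A2}, $\int_0^s\|f\|\le\inf_{N>0}(R_1+C_{R,N}s)/N$, which gives (b).
\end{proof}

\section{A smoothing theorem for dissipation inequalities}

The semigroup is \emph{similar to a quasi-contraction semigroup} if $\|\T(t)\|\le e^{\omega t}$ holds for some $\omega\in\R$ in an equivalent Hilbert space norm. This is true for the usual heat, wave and transport equations, but not for all semigroups \cite{Che76}.

\begin{theorem}\label{thm:smooth}
Let Assumption~\ref{as:1} hold. Let $O\subset X$ be open, let $g,\eps:O\to\R$ be continuous with $\eps>0$, and let $\lambda:O\to\R$ be locally Lipschitz with
\[
\dot\lambda(x;f(x,u))\le\ell(x,u)+g(x)\qquad\forall x\in O,\ u\in\U .
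\]
Then there is $\tilde\lambda\in C^1(O)$ with $|\tilde\lambda-\lambda|\le\eps$ and
\[
D\tilde\lambda(x)(Ax+f(x,u))\le\ell(x,u)+g(x)+\eps(x)\qquad\forall x\in O\cap D(A),\ u\in\U .
\]
Moreover, the following holds.
\begin{enumerate}
\item[(a)] Given a continuous function $\Lambda>\lip\lambda$, one can achieve $\|D\tilde\lambda\|\le c_A(\Lambda+\eps)$, where $c_A$ depends only on $A$.
\item[(b)] If the semigroup is similar to a quasi-contraction semigroup, one can achieve $\tilde\lambda\in C^\infty(O)$, together with (a).
\item[(c)] If $\lambda$ is $C^1$ near a point $w\in O\cap D(A)$, then $w$ has a neighborhood on which, for every constant $\eps$, the difference $\tilde\lambda-\lambda$ can be made constant, with $\tilde\lambda\in C^1(O)$.
\end{enumerate}
\end{theorem}

The proof needs three lemmas. The first provides a differentiable norm adapted to the semigroup. Its proof adapts the classical renormings of Kadec type, see \cite[Chapter II]{DGZ93}, by using an invariant compact set.

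\begin{lemma}\label{lem:norm}
There are $\omega\in\R$ and an equivalent norm $|\cdot|$ on $X$ such that $|\cdot|^2\in C^1(X)$ and $|\T(t)x|\le e^{\omega t}|x|$ for all $t\ge0$ and $x\in X$.
\end{lemma}

\begin{proof}
Choose $\omega$ such that $\mathcal S(t)=e^{-\omega t}\T(t)$ is exponentially stable, and put $\|p\|_0=\sup_{t\ge0}\|\mathcal S(t)^*p\|$. Let $(p_j)$ be a null sequence with dense span. The set of all $\pm\mathcal S(t)^*p_j$ is relatively compact, so its closed convex hull $Z$ is compact. The set $Z$ is symmetric and invariant under $\mathcal S(t)^*$, and $\bigcup_n nZ$ is dense. Let $d_n(p)$ be the $\|\cdot\|_0$-distance from $p$ to $nZ$, and define
\[
\phi(p)=\|p\|_0^2+\sum_{n\ge1}2^{-n}d_n(p)^2+\int_0^\infty\|\mathcal S(t)^*p\|^2\,dt,\qquad
\phi^*(x)=\max_{p\in X}\{\langle p,x\rangle-\phi(p)\}.
\]
The function $\phi$ is continuous, convex, even and comparable to $\|p\|^2$, and $\phi(\mathcal S(t)^*p)\le\phi(p)$. Hence the maximum is attained, $\phi^*$ is continuous, convex, even and comparable to $\|x\|^2$, and $\phi^*(\mathcal S(t)x)\le\phi^*(x)$.

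Let $p$ be a maximizer for $x$ and let $(q_i)$ be a maximizing sequence. Then
\[
\tfrac12\phi(p)+\tfrac12\phi(q_i)-\phi\big(\tfrac{p+q_i}2\big)\to0,
\]
and by convexity the same holds for each summand of $\phi$. For $d_n^2$ this expression is at least $\frac14(d_n(p)-d_n(q_i))^2$, so $d_n(q_i)\to d_n(p)$ for every $n$. Since $d_n(p)\to0$ as $n\to\infty$ and $nZ$ is compact, $(q_i)$ is relatively compact. The last summand gives $\int_0^\infty\|\mathcal S(t)^*(q_i-p)\|^2dt\to0$, and therefore $q_i\to p$.

Thus the maximizer is unique and depends continuously on $x$. It is a subgradient of $\phi^*$, so $\phi^*\in C^1(X)$. Let $|\cdot|$ be the Minkowski functional of $\{\phi^*\le1\}$. This is an equivalent norm in which $\mathcal S(t)$ is a contraction. On $\{\phi^*=1\}$ convexity gives $D\phi^*(x)x\ge1$. By the implicit function theorem $|\cdot|$ is $C^1$ on $X\setminus\{0\}$, and hence $|\cdot|^2\in C^1(X)$.
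\end{proof}

For the rest of this section we replace $A$ by $A-\omega I$ and $f$ by $f+\omega x$. This preserves Assumption~\ref{as:1}, the derivative $\dot\lambda(x;f(x,u))$ and $\mathcal H$. So $\T(t)$ is a contraction for a norm $|\cdot|$ with $|\cdot|^2\in C^k(X)$. Here $k=1$ in general, and $k=\infty$ in the situation of part (b), where we take the given Hilbert space norm. In this section, balls and Lipschitz constants refer to $|\cdot|$, and $|\cdot|_*$ is the dual norm.

The second lemma treats constant coefficients. We enclose the given function between differentiable versions of the cost of moving from and to a point. These barriers are then combined by alternating minima and maxima, as in the classical insertion theorems for semicontinuous functions.

\begin{lemma}\label{lem:local}
Let $\mathcal C\subset X\times\R$ be nonempty and bounded, and let $L,\delta>0$. Suppose that on a neighborhood of $w\in X$ the function $\mu$ is $L$-Lipschitz and satisfies $\dot\mu(x;v)\le c$ for all $(v,c)\in\mathcal C$. Then there is a ball $\B$ around $w$ on which $\mu$ is the uniform limit of functions $\tilde\mu\in C^1(\B)$ with
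\begin{equation}\label{eq:adm}
|D\tilde\mu|_*\le L,\qquad D\tilde\mu(x)(Ax+v)\le c+2\delta\quad\forall x\in\B\cap D(A),\ (v,c)\in\mathcal C .
\end{equation}
If $\mathcal C$ is a singleton, these functions can be taken in $C^k(\B)$.
\end{lemma}

\begin{proof}
\textbf{Step 1: reachable sets.} Let $\mathcal R_t\subset X\times\R$ be the closure of the set of all pairs
\[
\Big(\int_0^t\T(t-s)v(s)\,ds,\ \int_0^tc(s)\,ds\Big),
\]
where $(v,c)$ is a step function with values in $\mathcal C$. If we alternate between two step functions on intervals of equal length tending to zero, the resulting pairs converge to the midpoint of the two original pairs. Hence $\mathcal R_t$ is convex and, being bounded, weakly compact. Concatenation shows that
\begin{equation}\label{eq:concat}
(y,\gamma)\in\mathcal R_t,\ (y',\gamma')\in\mathcal R_s\quad\Longrightarrow\quad(\T(s)y+y',\gamma+\gamma')\in\mathcal R_{t+s}.
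\end{equation}
Adding or removing an initial piece of the control shows that $\mathcal R_t$ and $\mathcal R_{t+s}$ have Hausdorff distance $O(s)$.

Let the hypotheses hold on $\B(w,3r_0)$. Choose $\tau\in(0,1]$ with $|\T(t)w-w|+t|v|\le r_0$ for $t\le\tau$ and $(v,c)\in\mathcal C$. Solutions of $\dot x=Ax+v(s)$ starting at $z\in\B(w,r_0)$ then stay in $\B(w,2r_0)$ up to time $\tau$. Integrating the Dini inequality gives
\begin{equation}\label{eq:dom}
\mu(\T(t)z+y)\le\mu(z)+\gamma\qquad\forall t\le\tau,\ (y,\gamma)\in\mathcal R_t .
\end{equation}
We set $\B=\B(w,r)$, where $r\le r_0$ and $8Lr\le\delta\tau$.

\textbf{Step 2: a differentiable cost of transfer.} Fix $\eta\in(0,\delta\tau]$ and define
\begin{align*}
\psi(y)&=\big((\eta/4)^2+L^2|y|^2\big)^{1/2},\qquad
\Psi_t(x)=\min_{(y,\gamma)\in\mathcal R_t}\{\gamma+\psi(x-y)\},\\
d(t,z,x)&=\Psi_t(x-\T(t)z)+\delta t .
\end{align*}
The minimum is attained, and $\Psi_t$ is convex and $L$-Lipschitz. At every point $\Psi_t$ is touched from above by a differentiable function $\gamma+\psi(\cdot-y)$, so it is Fr\'echet differentiable. A continuous convex function which is Fr\'echet differentiable everywhere is $C^1$, see \cite[Section 2]{Phe93}. Thus $d$ is continuous, and it is $C^1$ and $L$-Lipschitz in each of $z$ and $x$. Since $\psi\ge L|\cdot|$, inequality \eqref{eq:dom} yields
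\begin{equation}\label{eq:dlow}
d(t,z,x)\ge\mu(x)-\mu(z)+\delta t\qquad\forall x,z\in\B,\ t\le\tau .
\end{equation}
For $(v,c)\in\mathcal C$ let $x_s=\T(s)x+\int_0^s\T(s')v\,ds'$. Then
\begin{align}
d(t+s,z,x_s)&\le d(t,z,x)+(c+\delta)s,\label{eq:d1}\\
d(t+s,x,z)&\le d(t,x_s,z)+(c+\delta)s .\label{eq:d2}
\end{align}
For \eqref{eq:d1}, append the constant control $(v,c)$ by means of \eqref{eq:concat} and use $\psi(\T(s)\,\cdot)\le\psi$. For \eqref{eq:d2}, put this control first.

\textbf{Step 3: barriers.} Fix $z\in\B$ and let
\[
E(x,x')=-\frac1\nu\log\int_0^\tau e^{-\nu d(t,x,x')}\,dt .
\]
As $\nu\to\infty$, the value $E(z,z)$ tends to $\min_{t\le\tau}d(t,z,z)\le\psi(0)=\eta/4$. We choose $\nu\ge1/\delta$, depending on $z$, with $E(z,z)<\eta/2$, and we put
\[
\overline\mu_z(x)=\mu(z)+E(z,x),\qquad\underline\mu_z(x)=\mu(z)-E(x,z).
\]
Both functions are $L$-Lipschitz, and they are $C^1$ by dominated convergence. If $k=\infty$ and $\mathcal C$ is a singleton, then $\Psi_t$ is a translate of $\psi$ plus a constant. All derivatives of $\psi$ are then bounded, so both functions are $C^\infty$. By \eqref{eq:dlow} and $\tau\le1$,
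\begin{equation}\label{eq:sand}
\underline\mu_z\le\mu\le\overline\mu_z\ \text{ on }\B,\qquad\overline\mu_z(z)-\underline\mu_z(z)<\eta .
\end{equation}

We claim that both satisfy \eqref{eq:adm}. Let $x\in\B\cap D(A)$, so that $x_s$ has right derivative $Ax+v$ at $s=0$. From \eqref{eq:d1} and \eqref{eq:d2} we obtain
\begin{align*}
e^{-\nu E(z,x_s)}&\ge e^{-\nu(c+\delta)s}\int_0^{\tau-s}e^{-\nu d(t,z,x)}\,dt,\\
e^{-\nu E(x_s,z)}&\le e^{\nu(c+\delta)s}\int_0^{\tau+s}e^{-\nu d(t,x,z)}\,dt,
\end{align*}
with equality at $s=0$. Differentiation at $s=0$ gives
\begin{align*}
D\overline\mu_z(x)(Ax+v)&\le c+\delta+\nu^{-1}e^{\nu(E(z,x)-d(\tau,z,x))},\\
D\underline\mu_z(x)(Ax+v)&\le c+\delta+\nu^{-1}e^{\nu(E(x,z)-d(\tau,x,z))}.
\end{align*}
In both lines $E\le\eta/2+2Lr$ and, by \eqref{eq:dlow}, $d\ge\delta\tau-2Lr$. The exponents are therefore nonpositive, and the claim follows.

\textbf{Step 4: combining the barriers.} By \eqref{eq:sand} and separability there are points $z_n\in\B$ such that the open sets $O_n=\{x\in\B:\overline\mu_{z_n}(x)-\underline\mu_{z_n}(x)<\eta\}$, $n\ge1$, cover $\B$. Let $\sigma_n$ be a smooth, even, convex function on $\R$ with $\sigma_n(s)=|s|$ for $|s|\ge2^{-n}\eta$. The functions
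\[
M_n^\pm(a,a')=\tfrac12\big(a+a'\pm\sigma_n(a-a')\big)
\]
satisfy $\max\le M_n^+\le\max+2^{-n}\eta$ and $\min-2^{-n}\eta\le M_n^-\le\min$. Their partial derivatives are nonnegative and add up to one. Define
\[
F_{n,x}(a)=M_n^-\big(\overline\mu_{z_n}(x)-\eta,\ M_n^+(\underline\mu_{z_n}(x)+\eta,a)\big).
\]
For $x\in O_n$ the second argument of $M_n^-$ exceeds the first by more than $\eta$. So $F_{n,x}(a)=\overline\mu_{z_n}(x)-\eta$ for every $a$. Consequently
\[
\tilde\mu(x)=\lim_{n\to\infty}F_{1,x}\circ\dots\circ F_{n,x}(\mu(x))
\]
is well defined, and on $O_n$ it is a smooth function of finitely many barriers. Its derivative at each point is a convex combination of their derivatives. Hence $\tilde\mu$ is as smooth as the barriers and satisfies \eqref{eq:adm}.

Finally, if $|a-\mu(x)|\le e$ with $e\ge\eta$, then \eqref{eq:sand} gives $|F_{n,x}(a)-\mu(x)|\le e+2^{-n}\eta$. Thus $|\tilde\mu-\mu|\le2\eta$ on $\B$, and $\eta$ can be arbitrarily small.
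\end{proof}

The third lemma passes from local to global approximations. The derivatives of cut-off functions in the direction $Ax$ are bounded from above only. We therefore order the local approximations so that these derivatives enter with nonnegative coefficients.

\begin{lemma}\label{lem:glue}
Let $\lambda,g,\Lambda,\eps$ be continuous on an open set $O$, with $\eps>0$, and let $j\in\{1,k\}$. Suppose that every point of $O$ has a neighborhood on which $\lambda$ is the uniform limit of $C^j$ functions $\lambda'$ with $|D\lambda'|_*\le\Lambda$ and $\mathcal H[\lambda']\le g$. Then there is $\tilde\lambda\in C^j(O)$ with
\[
|\tilde\lambda-\lambda|\le\eps,\qquad|D\tilde\lambda|_*\le\Lambda+\eps,\qquad\mathcal H[\tilde\lambda]\le g+\eps .
\]
\end{lemma}

\begin{proof}
By separability and the density of $D(A)$ there are balls $O_n=\B(w_n,3r_n)\subset O$, $n\ge1$, with $w_n\in D(A)$, such that the balls $\B(w_n,r_n)$ cover $O$, the hypothesis holds on $O_n$, $\sup_{O_n}\Lambda<\infty$, and $\eps_n:=\min\{1,\inf_{O_n}\eps\}>0$. By Lemma~\ref{lem:H}, the functions $H(x,\cdot)$, $x\in O_n$, have a common Lipschitz constant $L_n\ge1$ on $\{|p|_*\le\sup_{O_n}\Lambda+1\}$.

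Let $\chi_n(x)$ be a smooth nondecreasing function of $|x-w_n|^2$ which equals $0$ on $\B(w_n,r_n)$ and $1$ outside $\B(w_n,2r_n)$. Contractivity gives $D\chi_n(x)A(x-w_n)\le0$ for $x\in D(A)$. Hence there is $c_n\ge1$ with
\[
|D\chi_n|_*\le c_n,\qquad D\chi_n(x)Ax\le c_n\quad\forall x\in D(A).
\]
Choose $\eta_n>0$ with $2\eta_{n+1}\le\eta_n$ and $4\eta_nc_nL_n\le2^{-n}\eps_n$. Subtracting a constant from a sufficiently good approximation, we find $\lambda_n\in C^j(O_n)$ with
\[
-2\eta_n\le\lambda_n-\lambda\le-\eta_n,\qquad|D\lambda_n|_*\le\Lambda,\qquad\mathcal H[\lambda_n]\le g .
\]
On $\B(w_N,r_N)$ we define
\[
a_N=\lambda_N,\qquad a_n=(1-\chi_n)\lambda_n+\chi_na_{n+1}\quad(n<N),\qquad\tilde\lambda=a_1,
\]
where $(1-\chi_n)\lambda_n$ is extended by zero. The definitions for different $N$ agree on overlaps, so $\tilde\lambda\in C^j(O)$. The value $\tilde\lambda(x)$ is a convex combination of values $\lambda_n(x)$ with $x\in O_n$, which gives $|\tilde\lambda-\lambda|\le\eps$.

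Downward induction shows $-2\eta_n\le a_n-\lambda\le0$. Therefore $0\le a_{n+1}-\lambda_n\le2\eta_n$ on $O_n$. From
\[
Da_n=(1-\chi_n)D\lambda_n+\chi_nDa_{n+1}+(a_{n+1}-\lambda_n)D\chi_n
\]
we conclude that
\[
D\tilde\lambda(x)=\bar p+\sum_{n<N:\ x\in O_n}t_nD\chi_n(x),\qquad0\le t_n\le2\eta_n,
\]
where $\bar p$ is a convex combination of derivatives $D\lambda_n(x)$ with $x\in O_n$. All partial sums on the right have dual norm at most $\Lambda(x)+\min\{1,\eps(x)\}$. Convexity of $H$ gives $\langle\bar p,Ax\rangle+H(x,\bar p)\le g(x)$. Adding the remaining terms one at a time, we arrive at
\[
\mathcal H[\tilde\lambda](x)\le g(x)+\sum_{n:\ x\in O_n}2\eta_nc_n(1+L_n)\le g(x)+\eps(x).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
The function $\lip\lambda$ is finite and upper semicontinuous, so it has a continuous strict majorant $\Lambda$. The change of norm only accounts for the constant $c_A$ in (a).

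\textbf{Approximation by $C^1$ functions.} Fix $w\in O$ and $L$ with $\lip\lambda(w)<L<\Lambda(w)$. Take $\U_0$ from Lemma~\ref{lem:H} for a ball containing $w$ and for $|p|_*\le L$. Let $\delta=\eps(w)/16$ and
\[
\mathcal C=\{(f(w,u),\ \ell(w,u)+g(w)+\delta):u\in\U_0\}.
\]
For $x$ near $w$ we have $\dot\lambda(x;v)\le\dot\lambda(x;v')+L|v-v'|$. Together with Lemma~\ref{lem:H}, this shows that $\lambda$ satisfies the hypotheses of Lemma~\ref{lem:local}. The resulting approximations $\lambda'$ satisfy
\[
|D\lambda'|_*\le L,\qquad D\lambda'(x)Ax+H(w,D\lambda'(x))\le g(w)+3\delta .
\]
On a smaller ball, which does not depend on $\lambda'$, this implies $|D\lambda'|_*\le\Lambda$ and $\mathcal H[\lambda']\le g+\eps/4$. Lemma~\ref{lem:glue} yields $\hat\lambda\in C^1(O)$ with
\[
|\hat\lambda-\lambda|\le\eps/4,\qquad|D\hat\lambda|_*\le\Lambda+\eps/4,\qquad\mathcal H[\hat\lambda]\le\hat g:=g+\eps/2 .
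\]
This proves the main assertion and (a).

For (c), fix a ball $\B(w,3r_1)$ on which $\lambda$ is $C^1$ and $\Lambda$ is bounded. For every constant $\eps$ it can serve as $O_1$ in the proof of Lemma~\ref{lem:glue}, with $\lambda_1=\lambda-\eta_1$. Then $\hat\lambda=\lambda-\eta_1$ on $\B(w,r_1)$.

\textbf{Approximation by $C^\infty$ functions.} Let $k=\infty$, and fix $w\in O$ and $\delta>0$. Choose $p\in D(A^*)$ with $|p-D\hat\lambda(w)|_*<\delta$. Near $w$ the function $\mu=\hat\lambda-\langle p,\cdot\rangle$ is $\delta$-Lipschitz, and for $x\in D(A)$ near $w$,
\begin{align*}
D\mu(x)Ax&\le\hat g(x)-H(x,D\hat\lambda(x))-\langle A^*p,x\rangle\\
&\le c:=\hat g(w)-H(w,D\hat\lambda(w))-\langle A^*p,w\rangle+\delta .
\end{align*}
Integration along orbits of the semigroup and the density of $D(A)$ give $\dot\mu(x;0)\le c$ for all $x$ near $w$. We apply Lemma~\ref{lem:local} with $\mathcal C=\{(0,c)\}$ and $L=\delta$. The $C^\infty$ functions $\lambda'=\tilde\mu+\langle p,\cdot\rangle$ approximate $\hat\lambda$ uniformly near $w$. They satisfy $|D\lambda'-D\hat\lambda(w)|_*\le2\delta$ and
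\[
\mathcal H[\lambda'](x)\le\hat g(w)+3\delta+\langle A^*p,x-w\rangle+H(x,D\lambda'(x))-H(w,D\hat\lambda(w)).
\]
We first choose $\delta$ small and then shrink the neighborhood. As $H$ is continuous, we obtain $\mathcal H[\lambda']\le g+3\eps/4$ and $|D\lambda'|_*\le\Lambda+\eps/2$. Lemma~\ref{lem:glue} with the tolerance $\eps/4$ proves (b).
\end{proof}

\section{A trajectory condition for strict (pre-)dissipativity}

We return to the original operator and norm. The condition in question asks for $\alpha,\kappa_0,\kappa_1\in\K$ such that every trajectory satisfies
\begin{equation}\label{eq:T}
\int_0^t\alpha(\|x(s)\|)\,ds\le\kappa_0(\|x(0)\|)+\kappa_1(\|x(t)\|)+\int_0^t\ell(x(s),u(s))\,ds .
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold. The following are equivalent.
\begin{enumerate}
\item[(i)] Estimate \eqref{eq:T} holds for some $\alpha,\kappa_0,\kappa_1\in\K$.
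\item[(ii)] There are $\alpha\in\K$ and a function $\lambda:X\to\R$, bounded on bounded sets and continuous at $0$, such that \eqref{eq:int} holds for all trajectories.
\item[(iii)] Statement (ii) holds with a function $\lambda\in C(X)\cap C^1(X\setminus\{0\})$ which satisfies \eqref{eq:diff} for all $x\in D(A)\setminus\{0\}$ and $u\in\U$.
\end{enumerate}
If the semigroup is similar to a quasi-contraction semigroup, $C^1$ can be replaced by $C^\infty$ in (iii).

Furthermore, \eqref{OCP} is strictly pre-dissipative on $D(A)$ if and only if (i) holds and \eqref{OCP} is locally strictly pre-dissipative.

All equivalences remain true if $\kappa_1$ is required to be bounded and the storage functions on $X$ are required to be bounded from below. In the last equivalence this characterizes strict dissipativity on $D(A)$.
\end{theorem}

When (i) holds we may and do assume that $\alpha$ is Lipschitz and that $\kappa_1$ is locally Lipschitz on $(0,\infty)$. The proof uses a penalized version of the available storage of \cite{Wil72}.

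\begin{lemma}\label{lem:W}
Let Assumption~\ref{as:2} and \eqref{eq:T} hold, and let $\theta\in(0,1)$ and $b>0$. Let $\Phi:X\to\R$ be Lipschitz on bounded sets with $\Phi\le c-\kappa_1(\|\cdot\|)$ for some $c\ge0$. For a trajectory on $[0,t]$ put
\[
J=\Phi(x(t))+\int_0^t(\theta\alpha-\ell-b)\,ds,
\]
and let $W(x_0)$ be the supremum of $J$ over all trajectories starting at $x_0$. Then $W\ge\Phi$, the function $W$ is Lipschitz on bounded sets, and
\[
\dot W(x;f(x,u))\le\ell(x,u)-\theta\alpha(\|x\|)+b\qquad\forall x\in X,\ u\in\U .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:T},
\begin{equation}\label{eq:Jup}
J\le c+\kappa_0(\|x_0\|)-(1-\theta)\int_0^t\alpha\,ds-bt .
\end{equation}
The trajectory with $t=0$ has $J=\Phi(x_0)$, so only trajectories with $J\ge\Phi(x_0)$ matter. For $x_0$ in a given ball, \eqref{eq:Jup} bounds their duration and $\int_0^t\alpha$. The definition of $J$ then bounds $\int_0^t\ell$ from above. By Assumption~\ref{as:2} they are $R$-bounded with a common $R$.

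Lemma~\ref{lem:traj}(a) now gives constants $c',\delta>0$ with $W(y_0)\ge W(x_0)-c'\|y_0-x_0\|$ for all $x_0,y_0$ in the ball at distance at most $\delta$. Hence $W$ is Lipschitz there. Concatenation yields $W(x(0))\ge\int_0^s(\theta\alpha-\ell-b)+W(x(s))$ along every trajectory, which gives the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clearly (iii) implies (ii). Let $M=\sup_{s\le1}\|\T(s)\|$.

\textbf{(ii) $\rightarrow$ (i):} Normalize $\lambda(0)=0$. The nondecreasing functions $r\mapsto\sup_{\|x\|\le r}\lambda(x)$ and $r\mapsto\sup_{\|x\|\le r}(-\lambda(x))$ are finite and tend to $0$ as $r\to0$. They have majorants $\kappa_0,\kappa_1\in\K$, and $\kappa_1$ can be chosen bounded if $\lambda$ is bounded from below. Now \eqref{eq:int} implies \eqref{eq:T}.

\textbf{(i) $\rightarrow$ (iii):} Put $\kappa=\kappa_0+2\kappa_1$. For $\theta\in[\frac12,\frac34]$ and a trajectory on $[0,t]$ let
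\[
G=\kappa_1(\|x(t)\|)+\int_0^t\alpha\,ds,\qquad
J_\theta=-2\kappa_1(\|x(t)\|)-\int_0^t\ell\,ds+\theta G .
\]
Let $W_\theta(x_0)$ be the supremum of $J_\theta$ over all trajectories starting at $x_0$. By \eqref{eq:T} and the choice $t=0$,
\begin{equation}\label{eq:Wbounds}
J_\theta\le\kappa_0(\|x_0\|)-G/4,\qquad-2\kappa_1(\|x_0\|)\le W_\theta(x_0)\le\kappa_0(\|x_0\|).
\end{equation}
The supremum may be restricted to trajectories with $J_\theta\ge-2\kappa_1(\|x_0\|)$, which we call \emph{relevant}. They satisfy $G\le4\kappa(\|x_0\|)$. Applying \eqref{eq:Wbounds} to the part of a trajectory after time $s$, we also get
\begin{equation}\label{eq:split}
J_\theta\le\int_0^s(\theta\alpha-\ell)\,ds'+\kappa_0(\|x(s)\|),\qquad0\le s\le t .
\end{equation}

\emph{Approximation by Lipschitz functions.} Let $W_{\theta,b}$ be the function of Lemma~\ref{lem:W} for $\Phi(x)=-(2-\theta)\kappa_1(\max\{\|x\|,b\})$. Then $W_{\theta,b}\le W_\theta$. Given $r>0$, stop a relevant trajectory at the first time at which $\|x(s)\|\le r$, if there is one. By \eqref{eq:split} this lowers $J_\theta$ by at most $\kappa(r)$. In either case the resulting duration is at most $4\kappa(\|x_0\|)/\alpha(r)$. Hence
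\[
W_{\theta,b}(x_0)\ge W_\theta(x_0)-\kappa(r)-2\kappa_1(b)-4b\,\kappa(\|x_0\|)/\alpha(r).
\]
It follows that $W_{\theta,b}\to W_\theta$ uniformly on bounded sets as $b\to0$.

\emph{Strict monotonicity in $\theta$.} Every $x_*\neq0$ has a neighborhood on which, for some $\gamma>0$,
\begin{equation}\label{eq:mono}
W_{\theta'}-W_\theta\ge(\theta'-\theta)\gamma\qquad\text{for }\tfrac12\le\theta\le\theta'\le\tfrac34 .
\end{equation}
As $J_{\theta'}-J_\theta=(\theta'-\theta)G$, it suffices to show $G\ge\gamma$ for relevant trajectories starting near $x_*$. Let $r=\|x_*\|/2$ and $\|x_0-x_*\|<r/(2M)$. If the trajectory stays in $\B(x_*,r)$, then $G\ge\kappa_1(r)$. Otherwise $G\ge s\alpha(r)$, where $s$ is its first exit time. If $s\le1$, then \eqref{eq:split} gives $\int_0^s\ell\le\alpha(3r)+\kappa(3r)$. So the piece on $[0,s]$ is $R$-bounded with $R=R(r)$, and by Lemma~\ref{lem:traj}(b),
\[
r=\|x(s)-x_*\|\le m_R(s)+r/2+\|\T(s)x_*-x_*\| .
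\]
This bounds $s$ away from zero and proves \eqref{eq:mono}.

\emph{Construction of the storage function.} For $j\ge1$ let $\theta_j=\frac12+2^{-j-1}$. Choose $b_j>0$ so small that $W_{\theta_j,b_j}\ge W_{\theta_j}-4^{-j}$ on $\B_j$, and that $b_j\le\alpha(r)/4$ whenever $\kappa(r)\ge4^{-j}$. Put
\[
V_j=W_{\theta_j,b_j}-4^{-j},\qquad V=\sup_jV_j .
\]
By \eqref{eq:Wbounds} we have $-2\kappa_1(\|x\|)\le V(x)\le\kappa_0(\|x\|)$. Let $x_*\ne0$, and fix $j>\|x_*\|$ with $2^{-j-2}\gamma>2\cdot4^{-j}$. Near $x_*$, inequality \eqref{eq:mono} gives for all $i>j$
\[
V_i\le W_{\theta_i}\le W_{\theta_j}-2^{-j-2}\gamma<V_j .
\]
Thus, on $X\setminus\{0\}$, the function $V$ is locally the maximum of finitely many $V_i$, and so it is locally Lipschitz. If $V_i(x)=V(x)$, then $\kappa_0(\|x\|)-4^{-i}\ge-2\kappa_1(\|x\|)$, and therefore $b_i\le\alpha(\|x\|)/4$. Lemma~\ref{lem:W} now shows
\[
\dot V(x;f(x,u))\le\ell(x,u)-\alpha(\|x\|)/4\qquad\forall x\neq0,\ u\in\U .
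\]
We apply Theorem~\ref{thm:smooth} on $O=X\setminus\{0\}$ with $\eps(x)=\min\{1,\alpha(\|x\|)/8\}$, and we extend the resulting function $\lambda$ by $\lambda(0)=0$. Then $\lambda$ is continuous, bounded on bounded sets, and bounded from below if $\kappa_1$ is bounded. Away from $0$ it has the asserted smoothness and satisfies \eqref{eq:diff} with the rate $\alpha/8$.

It remains to check \eqref{eq:int} for trajectories through $0$, and it suffices to consider a constant control $u$. The continuous function $s\mapsto\lambda(x(s))-\int_0^s(\ell-\alpha/8)$ is locally nonincreasing where $x(s)\ne0$. If $f(0,u)\neq0$, the zeros of $x(\cdot)$ are isolated from the right, hence countable, and the function is nonincreasing throughout. If $f(0,u)=0$, the trajectory stays at $0$ after its first zero, and \eqref{eq:T} gives $\ell(0,u)\ge0$. So \eqref{eq:int} holds in both cases.

\textbf{Strict pre-dissipativity on $D(A)$:} This property implies its local version and (ii), hence (i). Conversely, assume (i), and let $\lambda_0$ be a local storage function on $\B_{2r_0}$ with $\lambda_0(0)=0$. After decreasing $r_0$ and $\alpha$ and increasing $\kappa_1$ by a bounded Lipschitz function, we may assume that $\lambda_0$ has the rate $\alpha$, is Lipschitz on $\B_{2r_0}$, and satisfies $|\lambda_0|\le\kappa_1(\|\cdot\|)$ there.

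Let $0<r<r_1:=r_0/(2M)$. Let $\zeta:X\to[0,1]$ be Lipschitz with $\zeta=1$ on $\B_r$ and $\zeta=0$ outside $\B_{2r}$. The function
\[
\Phi=\zeta\lambda_0-(1-\zeta)\kappa_1(\|\cdot\|)
\]
is Lipschitz on bounded sets. It satisfies $\Phi\le\lambda_0$ on $\B_{r_0}$, and
\[
-\kappa_1(\|\cdot\|)\le\Phi\le2\kappa_1(2r)-\kappa_1(\|\cdot\|)\quad\text{on }X .
\]
Let $W$ be the function of Lemma~\ref{lem:W} for this $\Phi$, with $\theta=\frac12$ and $b=\alpha(r)/4$. We claim that $W=\lambda_0$ on $\B_r$ if $r$ is small.

Consider a trajectory with $x_0\in\B_r$ and $J\ge\Phi(x_0)$. By \eqref{eq:Jup},
\[
\int_0^t\alpha\,ds\le e(r):=2\kappa_0(r)+6\kappa_1(2r).
\]
Suppose that its norm reaches $r_0$, for the first time at $s_2$. Let $s_1$ be the last earlier time at which the norm equals $r_1$. Then $s_2-s_1\le e(r)/\alpha(r_1)$, which is at most $1$ for small $r$. We estimate the contribution of $[0,s_1]$ to $J$ by \eqref{eq:T}, and that of the part after $s_2$ by \eqref{eq:Jup}. This gives
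\[
\int_{s_1}^{s_2}\ell\,ds\le\alpha(r_0)+2\kappa_0(r_0)+4\kappa_1(r_0).
\]
So the piece on $[s_1,s_2]$ is $R$-bounded with $R$ independent of $r$. Lemma~\ref{lem:traj}(b) yields
\[
r_0=\|x(s_2)\|\le r_0/2+m_R\big(e(r)/\alpha(r_1)\big),
\]
which is false for small $r$. Hence the trajectory stays in $\B_{r_0}$. There \eqref{eq:int} holds for $\lambda_0$, so
\[
J\le\lambda_0(x(t))+\int_0^t(\alpha-\ell)\,ds\le\lambda_0(x_0)=\Phi(x_0).
\]
This proves the claim.

By the claim on $\B_r$ and by Lemma~\ref{lem:W} outside $\B_r$, we have $\dot W(x;f(x,u))\le\ell(x,u)-\alpha(\|x\|)/4$ on all of $X$. Let $\B_{r'}\subset\B_r$ lie in the neighborhood of $0$ provided by Theorem~\ref{thm:smooth}(c), and take $\eps=\alpha(r')/8$. The resulting $\lambda\in C^1(X)$ differs from $\lambda_0$ by a constant on $\B_{r'}$. Hence it satisfies \eqref{eq:diff} on $D(A)$ with the rate $\alpha/8$. Since $|\lambda-W|\le\eps$ and $W\ge-\kappa_1(\|\cdot\|)$, it is bounded on bounded sets, and it is bounded from below if $\kappa_1$ is bounded.
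\end{proof}

\begin{remark}
The local condition cannot be omitted; see \cite{RS00} for related examples. Let $X=\R$, $A=0$, $\U=[-1,1]$, $f(x,u)=ux$ and $\ell(x,u)=u|x|+x^2$. Then (iii) holds with $\lambda(x)=|x|$. However, \eqref{eq:diff} forces $|\lambda'(x)-\operatorname{sign}x|\le|x|$ for $x\ne0$, so no storage function is $C^1$ at the origin.
\end{remark}

\begin{remark}
The local condition can be verified by an ellipticity condition. Consider the second case of Remark~\ref{rem:classes} with $u_e=0$ and $F(x)=o(\|x\|)$. Let $q\in D(A^*)$ satisfy $B^*q=v$ and
\[
\ell_1(x)-\langle A^*q,x\rangle-\langle q,F(x)\rangle\ge\langle Qx,x\rangle-o(\|x\|^2)\qquad(x\to0)
\]
for a bounded self-adjoint $Q$. Suppose that a bounded self-adjoint $P$ and some $m>0$ satisfy
\[
\langle Qx,x\rangle-2\langle PAx,x\rangle-\langle S^{-1}B^*Px,B^*Px\rangle\ge m\|x\|^2\qquad\forall x\in D(A).
\]
Completing the square in $u$ shows that $\langle Px,x\rangle+\langle q,x\rangle$ is a local storage function. For $Q\ge0$, the last inequality follows from the ellipticity condition of \cite{GMS21} after multiplying $P$ by a small positive number. In this situation the nonlinear problem is strictly pre-dissipative on $D(A)$ exactly when \eqref{eq:T} holds.
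\end{remark}

\section{Necessary and sufficient conditions with detectability}

In this section $\ell\ge0$. The typical case is $\ell(x,u)=\|h(x)\|^2+\|u\|^2$ with an output map $h$. The following notion is integral input/output-to-state stability \cite{ASW00}, with the stage cost as the gain.

\begin{definition}
Problem \eqref{OCP} is \emph{detectable} if every trajectory satisfies
\begin{equation}\label{eq:det}
\alpha_1(\|x(t)\|)\le\beta(\|x(0)\|,t)+\int_0^t\ell\,ds .
\end{equation}
Here $\alpha_1\in\K_\infty$, and $\beta(r,t)\ge0$ is nondecreasing in $r$ and nonincreasing in $t$, with $\beta(r,0)\to0$ as $r\to0$ and $\beta(r,t)\to0$ as $t\to\infty$ for every $r$.
\end{definition}

\begin{theorem}\label{thm:det}
Let Assumption~\ref{as:1} hold and let $\ell\ge0$. The following are equivalent.
\begin{enumerate}
\item[(i)] Problem \eqref{OCP} is detectable.
\item[(ii)] There are $\lambda\in C^1(X)$, $\underline\alpha,\overline\alpha\in\K_\infty$ and a continuous function $\rho$ with $\rho(0)=0$ and $\rho>0$ on $(0,\infty)$ such that $\underline\alpha(\|x\|)\le\lambda(x)\le\overline\alpha(\|x\|)$ on $X$ and
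\[
D\lambda(x)(Ax+f(x,u))\le\ell(x,u)-\rho(\|x\|)\qquad\forall x\in D(A),\ u\in\U .
\]
\end{enumerate}
In this case \eqref{OCP} is strictly dissipative on every bounded set $\mathcal X\subset D(A)$. It is then strictly dissipative on $D(A)$ if and only if \eqref{eq:T} holds with a bounded $\kappa_1$.
\end{theorem}

\begin{proof}
\textbf{(i) $\rightarrow$ (ii):} We may assume that $\alpha_1$ is Lipschitz. As in classical converse Lyapunov theorems, cf.\ \cite{LSW96}, we obtain strict decay from a time-dependent term. For $j\ge1$ and a trajectory on $[0,t]$ let
\[
J_j=\frac12\alpha_1(\|x(t)\|)-\frac{1+e^{-t}}j-\int_0^t\ell\,ds .
\]
Let $W_j(x_0)$ be the supremum of $\max\{0,J_j\}$ over all trajectories starting at $x_0$. By \eqref{eq:det},
\[
J_j\le\frac12\beta(\|x_0\|,t)-\frac1j-\frac12\int_0^t\ell\,ds .
\]
So $W_j$ vanishes near $0$. If $\|x_0\|\le R$ and $J_j>0$, then $t\le T_j(R)$ for some finite $T_j(R)$, and $\int_0^t\ell\le\beta(R,0)$. Since $\ell\ge0$, estimate \eqref{eq:det} also gives $\alpha_1(\|x(s)\|)\le2\beta(R,0)$ on $[0,t]$. By Lemma~\ref{lem:traj}(a), $W_j$ is Lipschitz on bounded sets. The choice $t=0$ shows $W_j\ge\frac12\alpha_1(\|\cdot\|)-\frac2j$.

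Along any trajectory with $W_j(x(s))>0$ and $\|x(s)\|\le R$, concatenation yields
\[
W_j(x(s))\le W_j(x(0))+\int_0^s\ell\,ds'-\frac1je^{-T_j(R)}(1-e^{-s}).
\]
Without the last term, this inequality also holds when $W_j(x(s))=0$.

Choose $c_j\in(0,2^{-j}]$ such that $c_jW_j$ is $2^{-j}$-Lipschitz on $\B_j$, and let $V=\sum_jc_jW_j$. Then $V$ is Lipschitz on bounded sets, $V(0)=0$, and the Lipschitz constant of $V$ on $\B_r$ tends to $0$ as $r\to0$. Moreover $V\ge2\underline\alpha(\|\cdot\|)$, where
\[
2\underline\alpha=\sum_jc_j\max\{0,\tfrac12\alpha_1-\tfrac2j\}\in\K_\infty .
\]
Summing the inequalities for the $W_j$, we find
\[
\dot V(x;f(x,u))\le\ell(x,u)-\frac{c_j}je^{-T_j(R)}\qquad\text{if }\|x\|<R\text{ and }\alpha_1(\|x\|)>\frac4j .
\]
Hence $\dot V(x;f(x,u))\le\ell(x,u)-2\rho(\|x\|)$ for $x\neq0$, with some $\rho$ as in (ii).

We apply Theorem~\ref{thm:smooth} on $X\setminus\{0\}$ with $\eps(x)=\min\{\rho(\|x\|),\underline\alpha(\|x\|),\|x\|^2\}$, using in part (a) a function $\Lambda$ with $\Lambda(x)\to0$ as $x\to0$. The resulting function satisfies $\lambda(x)=o(\|x\|)$ and $D\lambda(x)\to0$ as $x\to0$. With $\lambda(0)=0$ it belongs to $C^1(X)$ and has the required bounds. At $x=0$ the dissipation inequality reduces to $\ell(0,u)\ge0$.

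\textbf{(ii) $\rightarrow$ (i):} Let $\beta(r,t)$ be the supremum of $0$ and of $\frac12\lambda(x(s))-\int_0^s\ell$ over all trajectories on $[0,s]$ with $s\ge t$ and $\|x(0)\|\le r$. Then \eqref{eq:det} holds with $\alpha_1=\underline\alpha/2$, and $\beta$ has the required monotonicity. From $\lambda(x(s))\le\overline\alpha(r)+\int_0^s\ell$ we see that $\beta(r,t)\le\overline\alpha(r)$ and that only trajectories with $\int_0^s\ell\le\overline\alpha(r)$ contribute. Along these, $\lambda\le2\overline\alpha(r)$.

Given $\delta>0$, there is $\rho_0>0$ with $\rho(\|x\|)\ge\rho_0$ whenever $\delta\le\lambda(x)\le2\overline\alpha(r)$. If $s>2\overline\alpha(r)/\rho_0$, the integrated dissipation inequality forces $\lambda<\delta$ at some time in $[0,s]$. Then $\lambda(x(s))\le\delta+\int_0^s\ell$. Thus $\beta(r,t)\le\delta$ for $t>2\overline\alpha(r)/\rho_0$.

Finally, on each bounded interval $\rho$ dominates a function in $\K$. This gives strict dissipativity on bounded sets, and in particular the local condition of Theorem~\ref{thm:main}. Assumption~\ref{as:2} follows from \eqref{eq:det} and $\ell\ge0$. So the last assertion follows from Theorem~\ref{thm:main}.
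\end{proof}

\section{Example}

Let $\Omega\subset\R^n$ be a bounded connected domain with smooth boundary, and let $\Omega_o\subset\Omega$ be open and nonempty. On $X=L_2(\Omega)$ we consider
\[
\partial_tx=\Delta x+\varphi(x)+Bu,\qquad x|_{\partial\Omega}=0 .
\]
Here $B$ is a bounded operator from a Hilbert space $U$ to $X$, the set $\U\subset U$ contains $0$, and $\varphi:\R\to\R$ is globally Lipschitz with $\varphi(0)=0$. The Lipschitz constant may be large, so the uncontrolled system can have many unstable equilibria. The cost is
\[
\ell=\ell_0-\delta h(x),\qquad\ell_0(x,u)=\|x\|_{L_2(\Omega_o)}^2+\|u\|_U^2,
\]
where $\delta\ge0$ and the reward $h$ is Lipschitz on bounded sets with $0\le h(x)\le\|x\|^2$. In general $\ell$ is nonconvex and changes sign. Assumption~\ref{as:1} is satisfied.

Along a trajectory we have $\varphi(x)=ax$ with a potential $a$ bounded by the Lipschitz constant of $\varphi$. For solutions of $\partial_ty=\Delta y+ay$ with Dirichlet conditions, the observability inequality in \cite{FZ00} states that
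\[
\|y(1)\|^2\le c\int_0^1\|y(s)\|^2_{L_2(\Omega_o)}\,ds,
\]
where $c$ depends only on $\Omega$, $\Omega_o$ and a bound for $\|a\|_\infty$. Together with the energy estimate for the source term $Bu$, this gives $\|x(t)\|^2\le c'\int_{t-1}^t\ell_0$ for $t\ge1$. For $t\le1$ the energy estimate alone gives $\|x(t)\|^2\le c'(\|x_0\|^2+\int_0^t\ell_0)$. Hence there is $K>0$ with
\[
\|x(t)\|^2\le K\Big(e^{-t}\|x_0\|^2+\int_0^t\ell_0\Big),\qquad
\int_0^t\|x\|^2\le K\Big(\|x_0\|^2+\int_0^t\ell_0\Big).
\]
In particular, the problem with the cost $\ell_0$ is detectable.

Now let $\delta\le1/(2K)$. The second estimate yields $\int_0^t\ell_0\le\|x_0\|^2+2\int_0^t\ell$. This implies Assumption~\ref{as:2}, and also \eqref{eq:T} with $\alpha(r)=r^2/(2K)$, $\kappa_0(r)=r^2$ and any $\kappa_1$. The heat semigroup is contractive. By Theorem~\ref{thm:main} there is a continuous storage function, bounded from below, which is of class $C^\infty$ on $L_2(\Omega)\setminus\{0\}$.

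If $h$ vanishes near $0$, in particular if $h=0$, then Theorem~\ref{thm:det} applied to $\ell_0$ supplies a local storage function for $\ell$. The problem is then strictly dissipative on $D(A)$ in the sense of Definition~\ref{def:diss}. Neither conclusion requires the nonlinearity to be differentiable.

\section{Conclusion}

For semilinear problems satisfying Assumptions~\ref{as:1} and~\ref{as:2}, the integral and the differential formulation of strict dissipativity agree away from the equilibrium, provided that the storage function is bounded on bounded sets and continuous at the equilibrium. Both are characterized by the estimate \eqref{eq:T}. The only further obstruction to a $C^1$ storage function on the whole space is local. For nonnegative costs it is removed by detectability, which is also necessary for a coercive storage function. The results do not cover closed state constraints or boundary control. In the latter case the control term does not take values in $X$, and both the reachable sets of Lemma~\ref{lem:local} and the cut-off functions of Lemma~\ref{lem:glue} would have to be adapted.

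\begin{thebibliography}{99}

\bibitem{AAR12} D.~Angeli, R.~Amrit, and J.~B. Rawlings. On average performance and stability of economic model predictive control. \emph{IEEE Trans. Autom. Control}, 57:1615--1626, 2012.

\bibitem{ASW00} D.~Angeli, E.~D. Sontag, and Y.~Wang. A characterization of integral input-to-state stability. \emph{IEEE Trans. Autom. Control}, 45:1082--1097, 2000.

\bibitem{BM26} P.~Bachmann and A.~Mironchenko. Converse Lyapunov theorem for input-to-state stability of infinite-dimensional systems. arXiv:2611.12601, 2026.

\bibitem{CMW26a} Q.~Chen, A.~Mironchenko, and F.~Wirth. From detectability of abstract linear systems to exponential output-to-state stability and back. arXiv:2609.35735, 2026.

\bibitem{CMW26b} Q.~Chen, A.~Mironchenko, and F.~Wirth. Lyapunov theory for output-to-state stability of nonlinear infinite-dimensional systems. arXiv:2611.26501, 2026.

\bibitem{Che76} P.~R. Chernoff. Two counterexamples in semigroup theory on Hilbert space. \emph{Proc. Amer. Math. Soc.}, 56:253--255, 1976.

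\bibitem{DGZ93} R.~Deville, G.~Godefroy, and V.~Zizler. \emph{Smoothness and Renormings in Banach Spaces}. Longman, 1993.

\bibitem{FS04} A.~Fathi and A.~Siconolfi. Existence of $C^1$ critical subsolutions of the Hamilton--Jacobi equation. \emph{Invent. Math.}, 155:363--388, 2004.

\bibitem{FKJB17} T.~Faulwasser, M.~Korda, C.~N. Jones, and D.~Bonvin. On turnpike and dissipativity properties of continuous-time optimal control problems. \emph{Automatica}, 81:297--304, 2017.

\bibitem{FZ00} E.~Fern\'andez-Cara and E.~Zuazua. The cost of approximate controllability for heat equations: the linear case. \emph{Adv. Differential Equations}, 5:465--514, 2000.

\bibitem{Gru13} L.~Gr\"une. Economic receding horizon control without terminal constraints. \emph{Automatica}, 49:725--734, 2013.

\bibitem{GG18} L.~Gr\"une and R.~Guglielmi. Turnpike properties and strict dissipativity for discrete time linear quadratic optimal control problems. \emph{SIAM J. Control Optim.}, 56:1282--1302, 2018.

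\bibitem{GG21} L.~Gr\"une and R.~Guglielmi. On the relation between turnpike properties and dissipativity for continuous time linear quadratic optimal control problems. \emph{Math. Control Relat. Fields}, 11:169--188, 2021.

\bibitem{GMS21} L.~Gr\"une, D.~Muff, and M.~Schaller. Conditions for strict dissipativity of infinite-dimensional generalized linear-quadratic problems. arXiv:2104.10072, 2021.

\bibitem{GM16} L.~Gr\"une and M.~A. M\"uller. On the relation between strict dissipativity and turnpike properties. \emph{Systems Control Lett.}, 90:45--53, 2016.

\bibitem{GPS22} L.~Gr\"une, F.~Philipp, and M.~Schaller. Strict dissipativity for generalized linear-quadratic problems in infinite dimensions. arXiv:2202.08178, 2022.

\bibitem{HJ14} P.~H\'ajek and M.~Johanis. \emph{Smooth Analysis in Banach Spaces}. De Gruyter, 2014.

\bibitem{HG19} M.~H\"oger and L.~Gr\"une. On the relation between detectability and strict dissipativity for nonlinear discrete time systems. \emph{IEEE Control Syst. Lett.}, 3:458--462, 2019.

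\bibitem{KSW01} M.~Krichman, E.~D. Sontag, and Y.~Wang. Input-output-to-state stability. \emph{SIAM J. Control Optim.}, 39:1874--1928, 2001.

\bibitem{LL86} J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. \emph{Israel J. Math.}, 55:257--266, 1986.

\bibitem{LSW96} Y.~Lin, E.~D. Sontag, and Y.~Wang. A smooth converse Lyapunov theorem for robust stability. \emph{SIAM J. Control Optim.}, 34:124--160, 1996.

\bibitem{MS23} A.~Mironchenko and F.~Schwenninger. Coercive quadratic converse ISS Lyapunov theorems for linear analytic systems. arXiv:2303.15093, 2023.

\bibitem{MW18} A.~Mironchenko and F.~Wirth. Lyapunov characterization of input-to-state stability for semilinear control systems over Banach spaces. \emph{Systems Control Lett.}, 119:64--70, 2018.

\bibitem{Paz83} A.~Pazy. \emph{Semigroups of Linear Operators and Applications to Partial Differential Equations}. Springer, 1983.

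\bibitem{Phe93} R.~R. Phelps. \emph{Convex Functions, Monotone Operators and Differentiability}. Lecture Notes in Mathematics 1364, second edition, Springer, 1993.

\bibitem{RS00} L.~Rosier and E.~D. Sontag. Remarks regarding the gap between continuous, Lipschitz, and differentiable storage functions for dissipation inequalities appearing in $H_\infty$ control. \emph{Systems Control Lett.}, 41:237--249, 2000.

\bibitem{TZ18} E.~Tr\'elat and C.~Zhang. Integral and measure-turnpike properties for infinite-dimensional optimal control systems. \emph{Math. Control Signals Systems}, 30, Article 3, 2018.

\bibitem{Wil72} J.~C. Willems. Dissipative dynamical systems. I. General theory. \emph{Arch. Rational Mech. Anal.}, 45:321--351, 1972.

\end{thebibliography}

\end{document}
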